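# Exact Subgradient Rates for an Inertial Forward–Backward Algorithm with Hessian-Driven Damping under Variable θ-Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the θ-parametrized inertial forward–backward algorithm of Barik and Pattanaik for composite convex minimization. Their main theorem bounds the smallest squared subgradient norm after $d$ steps by a multiple of $\alpha^2/d^3$. We prove that the exact worst-case order is $1/d^3+\alpha^2/d^4$, so the inverse cubic term does not depend on the damping parameter $\alpha$. More generally, we let $\theta$ vary with $d$ and determine the exact order for every schedule in a wide class, monotone or not. One explicit schedule improves the rate from $\mathcal O(1/d^3)$ to $o(1/d^4)$, without restarts or a prescribed horizon. It keeps the $o(1/d^2)$ objective rate and the convergence of the iterates. The proofs use a second Lyapunov function, which involves no minimizer.

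**Keywords.** *Hessian-driven damping, Accelerated forward-backward method, Subgradient norm, Worst-case analysis*

**MSC codes.** *37N40, 65K05, 90C25, 90C60*

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\Phi(x)=\phi(x)+\psi(x),\tag{1}$$

in which $\phi$ is convex with $L$-Lipschitz gradient and $\psi$ is proper, closed and convex. FISTA [6] solves (1) with objective error $\mathcal O(1/d^2)$. Su et al. [18] related this acceleration to an inertial system with vanishing damping $\alpha/t$. For $\alpha>3$, the iterates converge [8] and the error is $o(1/d^2)$ [3]. No universal rate improves on this little-o [19]. Convergence of the iterates for $\alpha=3$ was settled in [7, 11].

Hessian-driven damping gives an inverse cubic rate for the smallest squared gradient norm [2, 17]. He and Fang [10] obtained this rate for (1) through a subgradient correction. Barik and Pattanaik [4] added an implicit–explicit parameter $\theta$ and called the resulting method IAFBSC. For its parameters $s>0$ and $\beta\ge0$, put

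$$b=\beta\sqrt s,\qquad \gamma=s+b,\qquad \sigma=s+2b-L\gamma^2 .$$

For $\alpha\ge3$ and $\sigma>0$, Theorem 7 and inequality (40) of [4] give the $\mathcal O(1/d^2)$ objective rate and

$$\sum_{d\ge1}(d+\alpha\theta)^2\|G_{d+1}\|^2\le\frac{2(\alpha-1)^2E_1}{s\sigma}.\tag{2}$$

Here $G_d$ is the forward–backward residual, and $E_1$ is the normalized initial energy of Section 4. Writing $D_j=\operatorname{dist}(0,\partial\Phi(\zeta_j))$ for the iterates $\zeta_j$, one obtains $\min_{j\le d}D_j^2=\mathcal O(\alpha^2/d^3)$. For $\alpha>3$, they also prove convergence of the iterates and the rate $o(1/d^2)$. The factor $\alpha^2$ matters, since their experiments use $\alpha=60$ and $\alpha=90$.

To describe the closest other results, write the momentum coefficient as $(\tau_d-1)/\tau_{d+1}$ and set $T_d=\tau_1+\dots+\tau_d$. For $\beta=0$, Attouch and Cabot [1] treated objective values and iterates under general schedules. For a related family of methods, Kim and Fessler [12] proved squared residual bounds of order at best $1/\sum_{j\le d}T_j$. This is $\alpha/d^3$ for $\tau_d\approx d/\alpha$, and $d^{-2-\kappa}$ for $\tau_d\approx d^\kappa$. Du [9] determined the sharp gradient bound for Nesterov's own schedule on smooth problems.

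With a horizon fixed in advance, the order $1/d^4$ is reached by following an accelerated method with OGM-G [13] or FISTA-G [15]. Restarting with doubled horizons removes the need to know $d$. No first-order method has a better dimension-free order [16].

**Main Contribution**

(a) We allow $\theta$ to depend on $d$. For every schedule satisfying Assumption 2 below, the worst-case value of $\min_{j\le d}D_j^2$ has the exact order $1/\Omega_d$, where

$$\Omega_d=\sum_{j=1}^d\tau_jT_j\,\min\Big\{1,\ \sum_{i=j}^d\tau_i^{-2}\Big\}.\tag{3}$$

The constants are uniform over the schedules (Theorems 6 and 10).

(b) For the unmodified algorithm of [4], the order $\alpha^2/d^3$ improves to $1/d^3+\alpha^2/d^4$, which is sharp uniformly in $\alpha$ (Corollary 7). In the tail of (2), the factor $2(\alpha-1)^2$ can be replaced asymptotically by $8$ (Theorem 8).

(c) For $\tau_d\approx d^\kappa$, the exponent $2+\kappa$ improves to the exact exponent $\min\{3,2+2\kappa\}$. Thus the inverse cubic rate survives damping as strong as $1/\sqrt d$ (Corollary 9).

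(d) No nondecreasing schedule in the class beats $1/d^3$ in the worst case. A sawtooth schedule gives $\mathcal O(1/d^4)$ uniformly and $o(1/d^4)$ on each problem. It also has objective error $o(1/d^2)$ along the whole sequence and convergent iterates (Corollary 9).

The exponent 4 is itself known, as explained above. To our knowledge, the characterization (3) and its consequences (b) and (c) are new. Like the subgradient estimates of [4], our results require $\sigma>0$.

Sect. 2 collects the assumptions and elementary lemmas, and Sect. 3 derives the algorithm. Sect. 4 constructs two Lyapunov functions. Sect. 5 proves the upper bounds, Sect. 6 gives matching examples, and Sect. 7 concludes.

## 2 Preliminaries

**Assumption 1.** The function $\phi:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, where $L\ge0$. The function $\psi$ is proper, lower semicontinuous and convex. The set $S=\arg\min\Phi$ is nonempty, and $\sigma>0$.

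For a sequence $(\tau_d)_{d\ge1}$, set

$$\Delta_d=\tau_{d+1}-\tau_d,\qquad \mu_d=\frac{\tau_d-1}{\tau_{d+1}},\qquad T_0=0,\qquad \tau_*=\max\Big\{1,\frac{3b^2}{s\sigma}\Big\}.$$

**Assumption 2.** For some $\delta\in(0,1/6]$ and $\bar\tau\geq 1$, we have $\tau_1\le\bar\tau$ and

$$\tau_d\ge\tau_*,\qquad -\delta\le\Delta_d\le\tfrac12-3\delta\qquad(d\ge1).$$

Note that $\tau_*=1$ when $\beta=0$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $s,\beta,L,\delta,\bar\tau$. We write $x\asymp y$ when $cy\le x\le Cy$.

Assumption 2 gives $\frac56\tau_d\le\tau_{d+1}\le\frac32\tau_d$ and $T_{d+1}\asymp T_d$. It also gives

$$1-\mu_d=\frac{1+\Delta_d}{\tau_{d+1}},\qquad 0\le\mu_d\le1-\frac{1-\delta}{\tau_d},\qquad \tau_d^2\le\bar\tau\,T_d.\tag{4}$$

The last bound follows by summing $\tau_{d+1}^2-\tau_d^2\le\tau_{d+1}$.

**Lemma 1.** *Let $\zeta=\operatorname{Prox}_{\gamma\psi}(\nu-\gamma\nabla\phi(\nu))$ and $G=(\nu-\zeta)/\gamma$. Then, for all $x$,*

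$$\Phi(x)\ge\Phi(\zeta)+\langle G,x-\zeta\rangle-\frac{L\gamma^2}2\|G\|^2,\qquad \operatorname{dist}(0,\partial\Phi(\zeta))\le(1+L\gamma)\|G\|.\tag{5}$$

*Proof.* We have $G-\nabla\phi(\nu)\in\partial\psi(\zeta)$. Convexity and the descent lemma give
$$\phi(x)\ge\phi(\zeta)+\langle\nabla\phi(\nu),x-\zeta\rangle-\tfrac L2\|\zeta-\nu\|^2.$$
Adding the subgradient inequality for $\psi$ proves the first claim. The second holds because $G+\nabla\phi(\zeta)-\nabla\phi(\nu)\in\partial\Phi(\zeta)$. □

**Lemma 2.** *Let Assumption 2 hold, and let $x_d,y_d,r_d\ge0$.*

*(i) If $x_{d+1}+r_d\le x_d+y_d$ for all $d$, then*
$$\sup_dT_dx_d+\sum_dT_dr_d\le C\sum_d(\tau_dx_d+T_dy_d).$$

*(ii) If $x_{d+1}\le\big(1-\frac{1-2\delta}{\tau_d}\big)x_d+y_d$ for all $d$, then*
$$\sum_d\tau_dx_d\le C\Big(x_1+\sum_d\tau_d^2y_d\Big),\qquad \sum_d\frac{T_d}{\tau_d}x_d\le C\Big(x_1+\sum_dT_dy_d\Big).$$

*Proof.* For (i), sum the inequalities $T_dx_{d+1}+T_dr_d\le T_{d-1}x_d+\tau_dx_d+T_dy_d$.

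For (ii), we have $(\tau_{d+1}/\tau_d)^2\le e^{(1-6\delta)/\tau_d}$, and therefore
$$\tau_{d+1}^2\Big(1-\frac{1-2\delta}{\tau_d}\Big)\le\tau_d^2e^{-4\delta/\tau_d}\le\tau_d^2-2\delta\tau_d.$$
Multiplying the hypothesis by $\tau_{d+1}^2$ and summing gives the first bound. The second follows from the first, from (4), and from (i) with $r_d=(1-2\delta)x_d/\tau_d$. □

**Lemma 3.** *Define $m_1=\tau_1$, $m_{d+1}=\mu_dm_d+1$ and $\lambda_d=m_{d+1}/m_d$. If $\tau_d\ge1$ and $-\delta\le\Delta_d\le\frac12$ for all $d$, then*
$$\max\Big\{1,\frac{\tau_d}2\Big\}\le m_d\le\frac{\tau_d}{1-2\delta}.$$
*Under Assumption 2, moreover, $\frac12\le\lambda_d\le1+\frac2{\tau_d}$ and $\lambda_d^2\ge1-\frac{1-2\delta}{\tau_{d+1}}$.*

*Proof.* Put
$$X=\tau_{d+1}^2-\tau_d(\tau_d-1)=(1+2\Delta_d)\tau_{d+1}-\Delta_d(1+\Delta_d).$$
If $\Delta_d\ge0$, then $\tau_{d+1}\le X\le2\tau_{d+1}$. If $\Delta_d<0$, then $(1-2\delta)\tau_{d+1}\le X\le\tau_d\le2\tau_{d+1}$. For every $K$ we have $\mu_dK\tau_d+1-K\tau_{d+1}=1-KX/\tau_{d+1}$. Taking $K=1/2$ and $K=1/(1-2\delta)$ proves the bounds on $m_d$ by induction.

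Next, $\lambda_d=\mu_d+1/m_d\le1+2/\tau_d$, and
$$1-\lambda_d\le\frac{1+\Delta_d}{\tau_{d+1}}-\frac{1-2\delta}{\tau_d}.$$
If $\Delta_d\ge0$, the right side is at most $(\Delta_d+2\delta)/\tau_{d+1}$. If $\Delta_d<0$, then $\tau_{d+1}\ge(1+\Delta_d)\tau_d$, so it is at most $2\delta/\tau_d\le2\delta/\tau_{d+1}$. In both cases $\lambda_d\ge1-(\frac12-\delta)/\tau_{d+1}$, which gives the remaining claims. □

## 3 Discretization with a variable parameter θ

Put $t_d=d+\alpha\theta_d$. We give each increment $\zeta_{d+1}-\zeta_d$ the implicit weight $\theta_d$ at step $d$ and the explicit weight $1-\theta_d$ at step $d+1$. The scheme of [4] then becomes

$$\begin{aligned}d(\zeta_{d+1}-2\zeta_d+\zeta_{d-1})&+\alpha\theta_d(\zeta_{d+1}-\zeta_d)+\alpha(1-\theta_{d-1})(\zeta_d-\zeta_{d-1})\\&+b(t_dG_{d+1}-t_{d-1}G_d)+s\,t_dG_{d+1}=0.\end{aligned}$$

It depends on $\alpha$ and $(\theta_d)$ only through $\tau_{d+1}=t_d/(\alpha-1)$, and it takes the following form.

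**Algorithm 1** (IAFBSC with variable θ)

Initialize: choose $\zeta_0=\zeta_1$ and $G_1\in\partial\Phi(\zeta_1)$. For $d=1,2,\dots$, compute

Step i: $\quad\nu_d=\zeta_d+\mu_d(\zeta_d-\zeta_{d-1})+b\,\dfrac{\tau_d}{\tau_{d+1}}G_d$,

Step ii: $\quad\zeta_{d+1}=\operatorname{Prox}_{\gamma\psi}(\nu_d-\gamma\nabla\phi(\nu_d))$,

Step iii: $\quad G_{d+1}=(\nu_d-\zeta_{d+1})/\gamma$.

A constant $\theta$ corresponds to

$$\tau_d=\frac{d-1+\alpha\theta}{\alpha-1}.\tag{6}$$

This is exactly Algorithm 1 of [4], with $G_d=\xi_d+\nabla\phi(\nu_{d-1})$ in the notation used there.

We write
$$F_d=\Phi(\zeta_d)-\min\Phi,\quad v_d=\zeta_d-\zeta_{d-1},\quad u_d=v_d+bG_d,\quad w_d=\nu_d-\zeta_d.$$
The three steps give

$$w_d=\mu_du_d+\frac b{\tau_{d+1}}G_d,\qquad v_{d+1}=w_d-\gamma G_{d+1},\qquad u_{d+1}=w_d-sG_{d+1}.\tag{7}$$

The initial data are measured by
$$R=\operatorname{dist}(\zeta_1,S)+\|v_1\|+\|G_1\|.$$
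Every pair $(\zeta_d,G_d)$ with $d\ge1$ satisfies (5). In particular, $F_1\le CR^2$.

The upper bounds below use only (5) and (7), and never the equality $v_1=0$. They therefore apply to any tail of a run, with $R$ evaluated at the first index of that tail.

## 4 Construction of Lyapunov Functions

For $\zeta^*\in S$, define $z_d=\zeta_d+\tau_{d+1}w_d=\zeta_d+(\tau_d-1)v_d+b\tau_dG_d$ and

$$E_d=s\tau_{d+1}(\tau_{d+1}-1)F_d+\frac12\|z_d-\zeta^*\|^2,\qquad H_d=F_d+\frac{\|u_d\|^2}{2s}+\frac\sigma2\|G_d\|^2.$$

For the schedule (6), $(\alpha-1)^2E_d$ is the energy $\mathcal E_d(\alpha-1)$ of [4]. In quantitative statements, $\zeta^*$ is the projection of $\zeta_1$ onto $S$, so that $E_1\le CR^2$. The next lemma follows the classical pattern of [1, 4].

**Lemma 4.** *Let Assumption 1 hold. If $\tau_d\ge1$ and $\Delta_d\le\frac12$ for all $d$, then*

$$E_{d+1}+s(1-2\Delta_{d+1})\tau_{d+2}F_{d+1}+\frac{s\sigma}2\tau_{d+1}^2\|G_{d+1}\|^2\le E_d.\tag{8}$$

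*If Assumption 2 holds, then $T_dH_d\to0$ and*

$$\sup_dT_dH_d+\sum_d\tau_dH_d+\sum_dT_d\Big(\frac{\|u_d\|^2}{\tau_d}+\|G_d\|^2\Big)\le CR^2.\tag{9}$$

*Proof.* Write $\tau=\tau_{d+1}$ and $G=G_{d+1}$. By (7), $z_{d+1}=\zeta_d+\tau u_{d+1}=z_d-s\tau G$. Hence
$$\tfrac12\|z_{d+1}-\zeta^*\|^2-\tfrac12\|z_d-\zeta^*\|^2=-s\tau\langle G,z_{d+1}-\zeta^*\rangle-\tfrac12s^2\tau^2\|G\|^2.$$
Using (5) at $x=\zeta^*$ and $x=\zeta_d$, with weights $1$ and $\tau-1$, we get
$$\langle G,z_{d+1}-\zeta^*\rangle\ge\tau F_{d+1}-(\tau-1)F_d+\tau\big(b-\tfrac12L\gamma^2\big)\|G\|^2.$$
Since $\tau_{d+1}^2-\tau_{d+2}(\tau_{d+2}-1)\ge(1-2\Delta_{d+1})\tau_{d+2}$, inequality (8) follows. Under Assumption 2, it yields

$$\sum_d\big(\tau_dF_d+\tau_d^2\|G_d\|^2\big)\le CR^2.\tag{10}$$

Next, (5) at $x=\zeta_d$ and the expansion of $\|w_d\|^2=\|u_{d+1}+sG\|^2$ give $H_{d+1}\le F_d+\|w_d\|^2/(2s)$. By convexity of the squared norm, (4), (7) and $\tau_{d+1}\ge\tau_*$,
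$$\|w_d\|^2\le\mu_d\|u_d\|^2+\frac{b^2\|G_d\|^2}{(1+\Delta_d)\tau_{d+1}}\le\mu_d\|u_d\|^2+\frac{s\sigma}2\|G_d\|^2.$$
Consequently,

$$H_{d+1}+\frac{1-\mu_d}{2s}\|u_d\|^2+\frac\sigma4\|G_d\|^2\le H_d.\tag{11}$$

In particular, $H_{d+1}\le\mu_dH_d+(1-\mu_d)F_d+\frac\sigma4\|G_d\|^2$. Lemma 2(ii), (4) and (10) give $\sum\tau_dH_d\le CR^2$. Applying Lemma 2(i) to (11) now proves (9).

Finally, $H_d$ is nonincreasing, so $(T_d-T_J)H_d\le\sum_{j>J}\tau_jH_j$ for $d>J$. Letting $d\to\infty$ and then $J\to\infty$ gives $T_dH_d\to0$. □

Estimate (9) gives only the order $1/\sum_{j\le d}T_j$ for the squared residual. To go further, we view the momentum as the slope of an averaged affine minorant of $\Phi$ and track the error of that minorant. Aggregated linearizations come from bundle methods [14]. Testing past linearizations at a later iterate is also central to [13, 15].

By (5), the affine functions
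$$l_d(x)=F_d+\langle G_d,x-\zeta_d\rangle-\tfrac12L\gamma^2\|G_d\|^2$$
lie below $\Phi-\min\Phi$. So do their convex combinations
$$\ell_1=l_1,\qquad \ell_{d+1}=\Big(1-\frac1{m_{d+1}}\Big)\ell_d+\frac1{m_{d+1}}l_{d+1}.$$
The slope of $\ell_d$ is $p_d/m_d$, where $p_1=\tau_1G_1$ and $p_{d+1}=\mu_dp_d+G_{d+1}$. Define the nonnegative quantities
$$e_1=\tfrac12L\gamma^2\|G_1\|^2,\qquad e_{d+1}=F_{d+1}-\ell_d(\zeta_{d+1}),\qquad P_d=\tfrac s2\|p_d\|^2.$$

The vectors $u_d$ and $-sp_d$ need not coincide. We measure their difference by
$$h_d=u_d+sp_d,\qquad q_d=\tau_{d+1}h_{d+1}-bp_d,\qquad n_d=\frac{\|p_d\|+\|q_d\|}{\tau_d}.$$
Then $\|h_{d+1}\|\le Cn_d$, and substitution in (7) gives

$$\tau_{d+1}h_{d+1}=(\tau_d-1)h_d+bG_d,\qquad q_{d+1}=\Big(1-\frac1{\tau_{d+1}}\Big)q_d+\frac{b\Delta_d}{\tau_{d+1}}p_d,\tag{12}$$

$$v_{d+1}=h_{d+1}-sp_{d+1}-bG_{d+1}=h_{d+1}-s\mu_dp_d-\gamma G_{d+1}.\tag{13}$$

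**Lemma 5.** *Let Assumptions 1 and 2 hold. There are positive constants $M,c_1,C_1$, depending only on $s,\beta,L,\delta,\bar\tau$, such that*
$$Z_d=\frac1{m_d^2}\Big(e_d+P_d+\frac\sigma4\|G_d\|^2+M\frac{\|q_d\|^2}{\tau_d}\Big)$$
*satisfies*

$$Z_{d+1}+c_1\frac{\|G_d\|^2}{\tau_d^2}\le\Big(1+\frac{C_1}{\tau_d^2}\Big)Z_d,\qquad \sum_d\tau_dT_dZ_d\le CR^2.\tag{14}$$

*Proof.* *Step 1: the basic inequality.* Use (5) at $x=\zeta_d$, the first expression in (13), and the identity $\mu_d^2\|p_d\|^2=\|p_{d+1}-G_{d+1}\|^2$. This gives

$$F_{d+1}+P_{d+1}+\frac\sigma2\|G_{d+1}\|^2\le F_d+\mu_d^2P_d+\langle G_{d+1},h_{d+1}\rangle.\tag{15}$$

By the definition of $\ell_d$,
$$F_d-\ell_d(\zeta_d)=\Big(1-\frac1{m_d}\Big)e_d+\frac{L\gamma^2}{2m_d}\|G_d\|^2.$$
Therefore
$$e_{d+1}=\Big(1-\frac1{m_d}\Big)e_d+\frac{L\gamma^2}{2m_d}\|G_d\|^2+F_{d+1}-F_d-\frac{\langle p_d,v_{d+1}\rangle}{m_d}.$$
The second expression in (13) shows that
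$$-\frac{\langle p_d,v_{d+1}\rangle}{m_d}\le\frac{2\mu_d}{m_d}P_d+C\big(n_d\|G_{d+1}\|+n_d^2\big).$$
When we add (15), the objective values cancel. Since $\mu_d^2+2\mu_d/m_d\le\lambda_d^2$, we obtain

$$\begin{aligned}e_{d+1}+P_{d+1}+\frac\sigma2\|G_{d+1}\|^2\le{}&\Big(1-\frac1{m_d}\Big)e_d+\lambda_d^2P_d\\&+C\Big(\frac{\|G_d\|^2}{\tau_d}+n_d\|G_{d+1}\|+n_d^2\Big).\end{aligned}\tag{16}$$

By Young's inequality, there is a constant $C_0$ with

$$\begin{aligned}e_{d+1}+P_{d+1}+\frac\sigma4\|G_{d+1}\|^2\le{}&\Big(1-\frac1{m_d}\Big)e_d+\lambda_d^2P_d\\&+C_0\Big(\frac{\|G_d\|^2}{\tau_d}+\frac{P_d+\|q_d\|^2}{\tau_d^2}\Big).\end{aligned}\tag{17}$$

*Step 2: the recursion for $Z_d$.* By (12) and convexity,

$$\|q_{d+1}\|^2\le\Big(1-\frac1{\tau_{d+1}}\Big)\|q_d\|^2+C\frac{P_d}{\tau_d}.\tag{18}$$

Using $\tau_d/\tau_{d+1}\le1+\delta/\tau_{d+1}$ and Lemma 3, we deduce
$$\frac{\|q_{d+1}\|^2}{\tau_{d+1}}\le\Big(\lambda_d^2-\frac\delta{\tau_{d+1}}\Big)\frac{\|q_d\|^2}{\tau_d}+C\frac{P_d}{\tau_d^2}.$$
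Add $M=3C_0/(2\delta)$ times this inequality to (17). Its negative term absorbs $C_0\|q_d\|^2/\tau_d^2$. Lemma 3 and Young's inequality also give
$$1-\frac1{m_d}\le\lambda_d^2+\frac C{\tau_d^2},\qquad \frac{C_0}{\tau_d}+\frac\sigma{32}\le\frac\sigma{16}+\frac C{\tau_d^2}\le\frac\sigma4\lambda_d^2+\frac C{\tau_d^2}.$$
Hence
$$m_{d+1}^2Z_{d+1}+\frac\sigma{32}\|G_d\|^2\le\Big(\lambda_d^2+\frac C{\tau_d^2}\Big)m_d^2Z_d.$$
Dividing by $m_{d+1}^2=\lambda_d^2m_d^2\asymp\tau_d^2$ proves the first part of (14).

*Step 3: summability.* By (12) and convexity,
$$\tau_{d+1}\|h_{d+1}\|^2\le\mu_d\tau_d\|h_d\|^2+C\|G_d\|^2.$$
Lemma 2(ii) and (9) give $\sum T_d\|h_d\|^2\le CR^2$. Since $sp_d=h_d-u_d$ and $q_d=\tau_{d+1}h_{d+1}-bp_d$, another use of (9) yields

$$\sum_dT_dy_d\le CR^2,\qquad\text{where }\ y_d=\frac{P_d}{\tau_d}+\frac{\|q_d\|^2}{\tau_d^2}+\|G_d\|^2.\tag{19}$$

By (17) and Lemma 3, the sequence $x_d=e_d+P_d$ satisfies $x_{d+1}\le\big(1-\frac{1-2\delta}{\tau_d}\big)x_d+Cy_d$. Lemma 2(ii) gives $\sum(T_d/\tau_d)x_d\le CR^2$. Together with (19) and $m_d\asymp\tau_d$, this proves the second part of (14). □

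## 5 Convergence analysis of the generated sequence

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $(\zeta_d)$ be generated by Algorithm 1.*

*(i) The sequence $(\zeta_d)$ converges to a point of $S$. The quantity $F_d+\|v_d\|^2$ is at most $CR^2/T_d$ and is $o(1/T_d)$. Moreover,*
$$\sum_d\Big(\tau_dF_d+\frac{T_d}{\tau_d}\|v_d\|^2\Big)\le CR^2.$$

*(ii) With $\Omega_d$ defined by (3), for every $d\ge1$,*
$$\min_{1\le j\le d}\operatorname{dist}^2(0,\partial\Phi(\zeta_j))\le\frac{CR^2}{\Omega_d}.$$
*On each fixed run, the left side is $o(1/\Omega_d)$.*

*Proof.* (i) The estimates follow from Lemma 4 and $v_d=u_d-bG_d$. By (4), $\tau_d^2H_d\to0$. Thus $z_d-\zeta_d\to0$, and the first term of $E_d$ tends to zero.

For every $\zeta^*\in S$, the sequence $E_d$ converges by (8), and hence so does $\|\zeta_d-\zeta^*\|$. All cluster points belong to $S$, because $F_d\to0$ and $\Phi$ is lower semicontinuous. Taking $\zeta^*$ to be a cluster point proves convergence; this is Opial's argument [5, Lemma 2.47].

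(ii) Put $\Pi_{j,i}=\prod_{k=j}^i(1+C_1\tau_k^{-2})$, with $\Pi_{j,j-1}=1$. Divide the recursion (14) at index $i$ by $\Pi_{j,i}$ and sum over $i\ge j$. This gives

$$Z_j\ge c_1\sum_{i\ge j}\frac{\|G_i\|^2}{\tau_i^2\,\Pi_{j,i}}.\tag{20}$$

Let $g_d=\min_{i\le d}\|G_i\|$. We have
$$\frac{C_1}{\tau_i^2\Pi_{j,i}}=\frac1{\Pi_{j,i-1}}-\frac1{\Pi_{j,i}},\qquad \Pi_{j,d}\ge1+C_1\sum_{i=j}^d\tau_i^{-2}.$$
Therefore, for $j\le d$,

$$Z_j\ge\frac{c_1}{C_1}g_d^2\Big(1-\frac1{\Pi_{j,d}}\Big)\ge c\,g_d^2\min\Big\{1,\sum_{i=j}^d\tau_i^{-2}\Big\}.\tag{21}$$

Multiply by $\tau_jT_j$ and sum over $j\le d$. By (14), $g_d^2\Omega_d\le CR^2$, and (5) gives the stated bound.

Summing (21) only over $J<j\le d$ gives
$$g_d^2(\Omega_d-T_J^2)\le C\sum_{j>J}\tau_jT_jZ_j.$$
Every term of (3) is at least $1$, so $\Omega_d\to\infty$ and $g_d\to0$. Letting $d\to\infty$ and then $J\to\infty$ proves $g_d^2\Omega_d\to0$. □

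We now return to the algorithm of [4].

**Corollary 7.** *Let Assumption 1 hold, and use the schedule (6) with $\alpha\ge3$ and $1-1/\alpha\le\theta\le\bar\theta$. There is a constant $C$, depending on $s,\beta,L,\bar\theta$ but not on $\alpha$, such that for all $d\ge4\alpha\tau_*$,*

$$F_d\le\frac{C\alpha R^2}{d^2},\qquad \min_{j\le d}D_j^2\le CR^2\Big(\frac1{d^3}+\frac{\alpha^2}{d^4}\Big).\tag{22}$$

*In addition, $\sum_{d\ge4\alpha^2\tau_*}d^2D_d^2\le CR^2$.*

*Proof.* For $3\le\alpha\le5$, we have $\tau_d\asymp d$ and $\tau_{d+1}-1\asymp d$. All claims then follow from (5) and (8).

Let $\alpha>5$, and let $d_0$ be the first index with $\tau_{d_0}\ge\tau_*$. Then $d_0\le\alpha\tau_*$. The tail starting at $d_0$ satisfies Assumption 2 with $\delta=1/12$ and $\bar\tau=\max\{\tau_*+1,2\bar\theta\}$.

By (8), $\|z_d-\zeta^*\|+\tau_d\|G_d\|\le CR$ for all $d$. The identity
$$\zeta_d=\Big(1-\frac1{\tau_d}\Big)\zeta_{d-1}+\frac1{\tau_d}(z_d-b\tau_dG_d)$$
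then gives $\|\zeta_d-\zeta^*\|\le CR$ by induction. Hence the initial data of the tail have size at most $CR$.

Apply Theorem 6 to this tail, keeping the original indices and starting the sums $T_j$ and $\Omega_d$ at $d_0$. For $d\ge4\alpha\tau_*$ and $d/2\le j\le2d$, we have $\tau_j\asymp d/\alpha$ and $T_j\asymp d^2/\alpha$. The terms with $d/2\le j\le3d/4$ give
$$\Omega_d\ge c\,\frac{d^4}{\alpha^2}\min\Big\{1,\frac{\alpha^2}d\Big\}.$$
This proves (22).

If $N\ge4\alpha^2\tau_*$, then $\Pi_{j,i}\le C$ whenever $N/2\le j<N\le i<2N$. Multiplying (20) by $\tau_jT_j$ and summing over these $j$ gives
$$N^2\sum_{N\le i<2N}\|G_i\|^2\le C\sum_{N/2\le j<N}\tau_jT_jZ_j.$$
Sum over $N=2^k\cdot4\alpha^2\tau_*$, $k\ge0$, and use (5) and (14). □

**Remark 1.** For $0\le\theta<1-1/\alpha$, the first momentum coefficients are negative. Corollary 7 and the next theorem then apply to the tail starting at the first index with $\tau_d\ge1$. After reindexing, this tail again has the form (6).

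**Theorem 8.** *Let Assumption 1 hold, and use the schedule (6) with $\alpha\ge3$ and $\theta\ge1-1/\alpha$. There is a constant $C'$, depending only on $s,\beta,L,\alpha,\theta$, such that*
$$\sum_{d\ge K}d^2\|G_{d+1}\|^2\le\frac{8E_1}{s\sigma}+\frac{C'R^2}{\log K}\qquad(K\ge2).$$

*Proof.* For $\alpha=3$, this follows from (8). Let $\alpha>3$, and let all constants in this proof depend on $\alpha$ and $\theta$. By (8), it suffices to treat large $K$.

Use the tail starting at $d_0$ as above, now with $\delta=\frac13\big(\frac12-\frac1{\alpha-1}\big)$. Here $\tau_d\asymp d$ and $T_d\asymp d^2$. Estimates (9) and (14), together with Lemma 2(ii) applied to (18) with $x_{d+1}=\|q_d\|^2$, give

$$\sum_{d\ge d_0}\Big(d(F_d+e_d+P_d)+d^2\|G_d\|^2+d^3n_d^2\Big)\le CR^2.\tag{23}$$

Put $\varepsilon=R^2/\log K$. Since $\sum_{\sqrt K\le d\le K}1/d\ge c\log K$, some integer $k\in[\sqrt K,K]$ satisfies $k^2(F_k+e_k+P_k)\le C\varepsilon$. By (23) and the Cauchy–Schwarz inequality, the errors
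$$\rho_d=\frac{\|G_d\|^2}d+n_d\|G_{d+1}\|+n_d^2+\frac{e_d+P_d}{d^2}$$
satisfy $\sum_{d\ge k}d^2\rho_d\le CR^2/\sqrt k\le C\varepsilon$.

The sequence $(d+\alpha\theta)/(\alpha+1)$ solves the recursion for $m_d$, so it differs from $m_d$ by $\mathcal O(1)$. Up to errors $\mathcal O(d^{-2})$, we therefore have $\mu_d^2=1-2\alpha/d$, $\;1/m_d=(\alpha+1)/d$ and $\lambda_d^2=1+2/d$. Thus (15) and (16) become

$$\begin{aligned}(F_{d+1}+P_{d+1})-(F_d+P_d)+\tfrac\sigma2\|G_{d+1}\|^2&\le-\tfrac{2\alpha}dP_d+C\rho_d,\\(e_{d+1}+P_{d+1})-(e_d+P_d)+\tfrac\sigma2\|G_{d+1}\|^2&\le-\tfrac{\alpha+1}de_d+\tfrac2dP_d+C\rho_d.\end{aligned}$$

Define
$$\Sigma_F=\sum_{d\ge k}dF_d,\qquad \Sigma_P=\sum_{d\ge k}dP_d,\qquad \Sigma_G=\frac\sigma2\sum_{d\ge k}d^2\|G_{d+1}\|^2.$$
Multiply the two inequalities by $d^2$ and sum. For nonnegative $X_d$, summation by parts gives
$$\sum_{d=k}^Nd^2(X_{d+1}-X_d)\ge-k^2X_k-2\sum_{d=k}^NdX_d.$$
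We obtain
$$\Sigma_G+2(\alpha-1)\Sigma_P\le2\Sigma_F+C\varepsilon,\qquad \Sigma_G\le4\Sigma_P+C\varepsilon.$$
Hence $\Sigma_F\ge\frac{\alpha+1}4\Sigma_G-C\varepsilon$. On the other hand, (8) and $\tau_{d+1}\ge d/(\alpha-1)$ give
$$(\alpha-3)\Sigma_F+\Sigma_G\le(\alpha-1)^2E_1/s.$$
Since $(\alpha-3)(\alpha+1)+4=(\alpha-1)^2$, it follows that $\Sigma_G\le4E_1/s+C\varepsilon$. This proves the claim, because $k\le K$. □

**Corollary 9.** *Let Assumption 1 hold.*

*(i) If $\tau_d=\tau_*+d^\kappa/4$ with $0\le\kappa\le1$, then $\Omega_d\asymp d^{\min\{3,\,2+2\kappa\}}$. Every nondecreasing schedule has $\Omega_d\le d^3$.*

*(ii) Let*
$$\tau_d=\tau_*+\tfrac18\operatorname{dist}\big(d,\{1,2,4,8,\dots\}\big).$$
*Then $(\zeta_d)$ converges to a minimizer, and for all $d\ge1$,*
$$F_d\le\frac{CR^2}{d^2},\qquad \min_{j\le d}\operatorname{dist}^2(0,\partial\Phi(\zeta_j))\le\frac{CR^2}{d^4}.$$
*On each fixed run, these quantities are $o(1/d^2)$ and $o(1/d^4)$, respectively.*

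*Proof.* Bounding the minimum in (3) by each of its two entries gives

$$\Omega_d\le\min\Big\{T_d^2,\ \sum_{i\le d}\frac{T_i^2}{\tau_i^2}\Big\}.\tag{24}$$

(i) A nondecreasing schedule has $T_i\le i\tau_i$, so (24) gives the upper bounds. For the power schedule and $d\ge4$, the terms with $d/2\le j\le3d/4$ give $\Omega_d\ge c\,d^{2+2\kappa}\min\{1,d^{1-2\kappa}\}$. For smaller $d$, use $\Omega_d\ge1$. This schedule satisfies Assumption 2 with $\delta=1/12$.

(ii) Assumption 2 holds with $\delta=1/8$. The sum of $\tau_j$ over $2^{k-1}<j\le2^k$ has order $4^k$, so $T_d\asymp d^2$. Let $2^k\le d<2^{k+1}$. Since $\tau_{2^k}=\tau_*$, the minimum in (3) is at least $\tau_*^{-2}$ for every $j\le2^k$. Therefore
$$\Omega_d\ge\frac{T_{2^k}^2}{2\tau_*^2}\ge c\,d^4,$$
and Theorem 6 applies. □

**Remark 2.** The sawtooth schedule has momentum coefficients in $[0,1)$, but it corresponds to negative values of $\theta_d$ near the powers of two. This is unavoidable. For fixed $\alpha$ and $\theta_d\ge0$, Assumption 2 forces $\tau_d$ to have order $d$, and then (24) gives $\Omega_d=\mathcal O(d^3)$.

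## 6 Worst-case examples

All examples below have $\phi=0$ and use the initialization of Algorithm 1.

**Theorem 10.** *(i) For every schedule satisfying Assumption 2 and every $d$, there is a problem in dimension at most $d$, and a run with $R>0$, such that*
$$\min_{j\le d}D_j^2\ge\frac{cR^2}{\Omega_d}.$$

*(ii) In the setting of Corollary 7, for every $\alpha\ge3$ and $d\ge4\alpha\tau_*$, there is a run with $R>0$ such that*
$$\min_{j\le d}D_j^2\ge cR^2\Big(\frac1{d^3}+\frac{\alpha^2}{d^4}\Big),$$
*where $c$ does not depend on $\alpha$.*

*(iii) When $L=0$, the constant $8$ in Theorem 8 cannot be reduced for any admissible $\alpha,\theta,\beta,s$.*

*Proof.* Define
$$a_1=0,\qquad a_{j+1}=\mu_ja_j+s+\frac{b\Delta_j}{\tau_{j+1}},\qquad A_j=a_1+\dots+a_j.$$
A scalar run satisfies $\zeta_j=\zeta_1-A_j$ as long as all its residuals equal $1$.

We claim that $s+b\Delta_j/\tau_{j+1}\asymp1$. In case (ii), this holds because $0\le\Delta_j\le\frac12$. In case (i), it follows from $\tau_*\ge b/s$, which is clear if $b\le s$ and follows from $\sigma\le3b$ otherwise. Comparison with the recursion of Lemma 3 now gives $a_j\asymp\tau_j$ for $j\ge2$, and $A_j\le CT_j$.

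Consider
$$\psi_0(x)=x+\tfrac12\min\{x,0\}^2,$$
whose minimizer is $-1$. The run started at $A_k$ has $R=A_k+2\le CT_k$ and $D_j=1$ for $j\le k$. Its next proximal step gives $\zeta_{k+1}=-a_{k+1}/(1+\gamma)$, so
$$D_{k+1}=\Big|1-\frac{a_{k+1}}{1+\gamma}\Big|.$$
Since $\max\{1,|1-x|\}\ge x/2$, for each $j\ge2$ one of the runs started at $A_j$ or $A_{j-1}$ has $D_j\ge c\tau_j$ and $R\le CT_j$. For $j=1$, the run started at $A_1$ has these properties.

Replacing $\psi_0$ by $\epsilon^2\psi_0(\cdot/\epsilon)$, and scaling the starting point by $\epsilon$, multiplies all iterates and residuals by $\epsilon$. With $\epsilon=1/\tau_j$, we obtain a scalar run with $D_j\ge c$ and $R\le CT_j/\tau_j$.

Fix $0\le k\le d$. Form the separable sum of these scaled problems for $k<j\le d$. If $k\ge1$, add one more coordinate carrying $\psi_0$ started at $A_k$. The algorithm acts coordinatewise, so the resulting run satisfies

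$$\min_{j\le d}D_j\ge c,\qquad R^2\le C\Big(T_k^2+\sum_{k<j\le d}\frac{T_j^2}{\tau_j^2}\Big).\tag{25}$$

(i) Let $k$ be the largest index with $\sum_{i=k}^d\tau_i^{-2}\ge1$, or $k=0$ if there is none. Since $2\tau_jT_j\ge T_j^2-T_{j-1}^2$,
$$2\Omega_d\ge T_k^2+\sum_{k<i\le d}\frac{T_i^2-T_k^2}{\tau_i^2}.$$
The right side is at least $T_k^2$. It is also at least $\sum_{k<i\le d}T_i^2/\tau_i^2$, because $\sum_{k<i\le d}\tau_i^{-2}<1$. Thus the bracket in (25) is at most $4\Omega_d$.

(ii) For $k=0$, the bracket is at most $d^3$. For $k=d$, it is $T_d^2\le Cd^4/\alpha^2$. Choose the smaller of the two.

(iii) Let $\psi(x)=x$ for $x\ge0$ and $\psi(x)=+\infty$ otherwise. Start at $A_j$ with $G_1=1$, and let $j\to\infty$. For the schedule (6), the recursion for $a_j$ has the particular solution $s(j+\alpha\theta)/(\alpha+1)+b/\alpha$. Hence
$$a_j\sim\frac{sj}{\alpha+1},\qquad A_j\sim\frac{ja_j}2,\qquad R^2\sim2E_1\sim A_j^2.$$
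For large $j$, we have $\zeta_j=0$ and $\nu_j=\gamma-a_{j+1}<0$. By induction, all later iterates are zero, and
$$G_{j+1}=1-\frac{a_{j+1}}\gamma,\qquad \tau_{d+1}G_{d+1}=\frac b\gamma\,\tau_dG_d\quad(d>j).$$
When $L=0$, we have $\gamma^2-b^2=s\sigma$. Summing the geometric series gives
$$\sum_{d\ge j}d^2|G_{d+1}|^2\sim\frac{j^2a_j^2}{\gamma^2-b^2}\sim\frac{8E_1}{s\sigma}.$$
Taking $K=j$ proves the claim. □

## 7 Conclusions

For every schedule satisfying Assumption 2, formula (3) gives the exact worst-case order of the smallest squared subgradient norm of IAFBSC. For constant $\theta$, it removes the factor $\alpha^2$ from the inverse cubic term of [4]. For variable $\theta$, it identifies the schedules that reach the optimal inverse quartic order. One of them also retains the accelerated objective rate and the convergence of the iterates. The boundary case $\sigma=0$ and the best constant in Theorem 8 for $L>0$ are not settled here.
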